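\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newcommand{\HEI}{\mathrm{HEI}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\RR}{\mathbb R}

\title{Hierarchical expected improvement with a growing trend:\\ minimax rates and an arcsine law of exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical expected improvement (HEI) is a Bayesian optimization method built on a Gaussian process with a polynomial trend. The order of this trend is believed to affect how much the method explores. However, existing theory holds the order fixed, and its effect disappears into constants. We let the number $q_n$ of basis functions grow with the sample size $n$, and determine what the trend then does. For a Mat\'ern kernel on a cube, each region $G$ asymptotically receives at least $q_n\mu(G)$ evaluations, where $\mu$ is the product arcsine law. Under a flatness condition on the minimum, this count is exact away from the minimizers, so each basis function buys one exploratory evaluation. We also prove that HEI with its data-size-dependent variance prior attains the minimax rate under every order selection rule with $q_n\le\alpha n$, $\alpha<1$, with no logarithmic factor and no stability assumption. Finally, a fixed inverse-Gamma prior, which is inconsistent with a constant trend, becomes minimax optimal on a smoother Sobolev class when $q_n$ is proportional to $n$.
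\end{abstract}

\noindent{\it Keywords:} Arcsine Law, Bayesian Optimization, Expected Improvement, Minimax Rate, Order Selection, Universal Kriging.

\section{Introduction}

Bayesian optimization is a standard tool for tuning expensive computer simulations. Its goal is to approach
\[
f^*=\min_{x\in\Omega}f(x)
\]
with few evaluations of the black-box function $f$. Here $\Omega=[-1,1]^d$, and evaluations are noiseless. A Gaussian process (GP) is fitted to the data, and an acquisition function chooses the next query. The best known choice is the expected improvement (EI) of Jones et al.\ (1998).

EI can fail when the process variance is estimated. Bull (2011) showed this for maximum likelihood. Chen, Mak and Wu (2019) showed it for the Student EI of Benassi et al.\ (2011), which has a constant trend and a fixed inverse-Gamma prior on the variance. Their hierarchical EI (HEI) changes both ingredients: the scale of the prior grows linearly in $n$, and the trend is a complete polynomial with a flat prior on its coefficients. Their convergence proof rests on the first change. On the second, they advise that a low order exploits too much and a high order explores too much, and they select the order once, by BIC on the initial design.

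A user who has collected more data can afford a higher order. This raises our question: \emph{if the order grows with the sample size, how much exploration does the trend cause, where does it go, and what does it do to the convergence rate?}

We find that a trend with $q_n$ basis functions claims $q_n$ evaluations, to first order. It spreads them according to the product arcsine law
\[
\mu(dx)=\prod_{j=1}^d\frac{dx^{(j)}}{\pi\sqrt{1-(x^{(j)})^2}},
\]
which involves neither the objective, the kernel nor the variance prior. For example, take a Mat\'ern kernel of smoothness $\nu<2$, the variance prior of Chen et al., and $q_n/n\to\alpha\in(0,1)$. For every $f$ in the reproducing kernel Hilbert space (RKHS) with a unique, interior minimizer $x^*$, we obtain
\begin{equation}\label{eq:headline}
\frac1N\sum_{i=1}^N\delta_{x_i}\ \Longrightarrow\ \alpha\mu+(1-\alpha)\delta_{x^*},
\qquad \min_{i\le N}f(x_i)-f^*=O(N^{-\nu/d}).
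\end{equation}
The trend thus sets the split between exploration and exploitation, and every such split gives the minimax rate. The rate, and the lower bound $\alpha\mu$ on the design, hold for all $\nu>0$. This exploration also repairs the Student EI. With its fixed variance prior and $q_n$ proportional to $n$, it is minimax optimal for objectives with $d/2$ more derivatives than the RKHS requires.

We note that the sharpest worst-case rate we know for EI is that of Vazquez and Petit (2026), who prove $O(N^{-\nu/d})$ for a fixed GP prior. Our results reach the minimax rate with a number of flat-prior parameters proportional to $n$. They also give the faster minimax rates of all smoother Sobolev classes from a single kernel, and they identify the limiting design.

The paper is organized as follows. Section 2 reviews HEI and related work. Section 3 states the algorithm. Section 4 gives convergence rates, and Section 5 the arcsine law. Section 6 concludes. All proofs are in the Appendix.

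\section{Background and Motivation}

\subsection{Universal Kriging}

Let $\cP_l$ be the space of polynomials of total degree at most $l$. It has dimension $q(l)=\binom{l+d}{d}$, and we write $\mathbf p(x)$ for a basis. The model is
\[
f(x)=\mathbf p(x)^\top\boldsymbol\beta+Z(x),\qquad Z\sim\mathrm{GP}(0,\sigma^2K_\theta),\qquad
[\boldsymbol\beta]\propto1,\qquad[\sigma^2]\sim\mathrm{IG}(a,b).
\]
At step $n$ we have observed $y_i=f(x_i)$ on $X_n=\{x_1,\dots,x_n\}$. We use order $l_n$, length-scales $\theta_n$ and prior scale $b_n$, and put $q_n=q(l_n)$. Let $\mathbf K_n$, $\mathbf k_n(x)$ and $\mathbf P_n$ be the correlation matrix, correlation vector and $n\times q_n$ model matrix. If $\mathbf P_n$ has full column rank, the kriging weights $\mathbf w=\mathbf w(x)$ solve
\begin{equation}\label{eq:normal}
\mathbf K_n\mathbf w+\mathbf P_n\mathbf m=\mathbf k_n(x),\qquad \mathbf P_n^\top\mathbf w=\mathbf p(x),
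\end{equation}
with a Lagrange multiplier $\mathbf m$. The predictor is $\hat f_n(x)=\mathbf w^\top\mathbf y_n$, and its variance factor is $s_n^2(x)=1-2\mathbf w^\top\mathbf k_n(x)+\mathbf w^\top\mathbf K_n\mathbf w$.

\subsection{Hierarchical Expected Improvement}

The posterior of $f(x)$ is a $t$-distribution with $\omega_n=2a+n-q_n$ degrees of freedom, location $\hat f_n(x)$ and scale $v_n(x)=\tilde\sigma_ns_n(x)$ (Chen et al., 2019, Lemma 1). Here
\[
\tilde\sigma_n^2=\frac{2b_n+n\hat\sigma_n^2}{\omega_n},\qquad
n\hat\sigma_n^2=\min_{\boldsymbol\beta}\,(\mathbf y_n-\mathbf P_n\boldsymbol\beta)^\top\mathbf K_n^{-1}(\mathbf y_n-\mathbf P_n\boldsymbol\beta).
\]
With $y_n^*=\min_{i\le n}y_i$, the acquisition function is
\[
\HEI_n(x)=v_n(x)\,\tau_n\!\left(\frac{y_n^*-\hat f_n(x)}{v_n(x)}\right),\qquad
\tau_n(z)=\mathbb E(z+T)_+,\quad T\sim t_{\omega_n}.
\]
It is zero on $X_n$ and positive elsewhere. We write $H_n=\max_\Omega\HEI_n$.

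\subsection{Existing results and limitations}

For a fixed trend, Chen et al.\ (2019) prove the rate $N^{-\min(\nu,1)/d}$ up to logarithms. They obtain $N^{-\nu/d}$ by assuming a stability condition, $s_n(x_{n+1})\ge\gamma\|s_n\|_\infty$ for all $n$. Trends selected during the run have been studied numerically by Palar and Shimoyama (2018). We are not aware of a convergence theory for EI with a growing order.

Bull (2011) and Vazquez and Petit (2026) use the fact that $s_n(x_{n+1})$ is rarely large along \emph{any} sequence of points. Under a flat prior no such bound holds uniformly, even for a linear trend in the plane. If each point is far more distant from a given line than its predecessors, every $s_n(x_{n+1})$ is huge. A growing order can create such near-degeneracies again at each increase, so our analysis has to use how HEI chooses its points.

The arcsine law is classical for designs that ignore the responses. It describes optimal designs for polynomial regression of high degree (Kiefer and Studden, 1976), and Fekete and Leja points (Berman et al., 2011; Bloom et al., 2012). HEI is driven by the responses, and its queries may cluster without limit. For EI with a fixed zero-mean prior, Liu (2027) bounds the number of queries near a sharp optimum, up to constants.

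Several of our tools are borrowed. Comparing a triangular matrix with one of low rank is the method of DeVore et al.\ (2013) for greedy algorithms. Liu (2027) applies it to normalized posterior covariances, with local polynomials of fixed degree, to analyze GP-UCB. Our dimension counts for band-limited functions follow the ideas of Landau (1967) and Olevskii and Ulanovskii (2010).

\section{Methodology and Algorithm}

We fix $a,\kappa>0$ and $\lambda\ge0$, and take
\[
b_n=\kappa\,n^{1-2\lambda}.
\]
The case $\lambda=0$ is the data-size-dependent (DSD) prior of Chen et al.\ (2019). The case $\lambda=1/2$ is the fixed variance prior of the Student EI.

\medskip\noindent\textbf{Algorithm 1 (HEI with a growing trend).} Evaluate $f$ at $n_{\rm ini}$ distinct points. Then, for $n=n_{\rm ini},n_{\rm ini}+1,\dots$:
\begin{enumerate}
\item Choose length-scales $\theta_n$ and an order $l_n$ with $q_n\le n-2$. Both may depend on the data. At the first step, $\mathbf P_n$ must have full column rank.
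\item If $\mathbf P_n$ has full column rank, let $x_{n+1}$ be any maximizer of $\HEI_n$.
\item Otherwise, take a nonzero $p\in\cP_{l_n}$ that vanishes on $X_n$, and let $x_{n+1}$ maximize $|p|$.
\item Evaluate $y_{n+1}=f(x_{n+1})$.
\end{enumerate}

Item 3 only completes the definition when the posterior is improper. It never occurs if $d=1$, or if the order is chosen among identifiable models. We call such a step \emph{singular}, and set $s_n(x_{n+1})=\|s_n\|_\infty=H_n=\infty$ there. The other steps are \emph{regular}.

\section{Convergence Analysis}

Let $\cH^u$ be the $L^2$ Sobolev space of order $u+d/2$ on $\Omega$, with norm $\|\cdot\|_u$. The minimax rate for optimization over a ball of $\cH^u$ is $N^{-u/d}$ (Bull, 2011, Theorem 1). We make two assumptions.

\begin{assumption}\label{a:kernel}
$K_\theta$ is a Mat\'ern correlation of smoothness $\nu\in(0,\infty)$, and $\theta^L\le\theta_n\le\theta^U$ for fixed positive vectors $\theta^L,\theta^U$.
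\end{assumption}

\noindent The RKHS is then $\cH^\nu$, with norms equivalent uniformly in $n$ (Bull, 2011, Lemmas 1--4). Write $E_l(f)=\min_{p\in\cP_l}\|f-p\|_\nu$.

\begin{assumption}\label{a:smooth}
For some $t\ge0$ and $R,c_0>0$, we have $\|f\|_{\nu+t}\le R$ and $(1+l_n)^t\ge c_0n^\lambda$ for all $n$.
\end{assumption}

\noindent For the DSD prior one can take $t=0$. The assumption then holds for every $f$ in the RKHS and every choice of orders.

Appendix A.1 shows that, for a suitable constant $C_0$,
\begin{equation}\label{eq:B}
|f-\hat f_n|\le B_nv_n,\qquad B_n:=1+C_0\,n^\lambda E_{l_n}(f),
\end{equation}
and that $B_n$ is bounded under Assumption \ref{a:smooth}. Our starting point is the following comparison of predictive variances.

\begin{proposition}\label{p:stable}
Suppose Assumption \ref{a:kernel} holds and $f\in\cH^\nu$. There is an absolute constant $C$ such that, at every regular step and for every $z\in\Omega$,
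\[
\frac{s_n(z)}{s_n(x_{n+1})}\le e^{CB_n^2}\left(1+\frac{(f(z)-y_n^*)_++(y_n^*-y_{n+1})_+}{v_n(x_{n+1})+(y_{n+1}-y_n^*)_+}\right).
\]
\end{proposition}

\noindent The proof is in Appendix A.2. When $B_n$ is bounded, a query that turns out worse than $y_n^*$ by a fixed margin must have maximized $s_n$ up to a constant factor. The stability condition assumed by Chen et al.\ is therefore automatic at exploratory steps. This, and the weaker control that the proposition gives at other steps, suffices for the minimax rate.

\begin{theorem}\label{t:rate}
Suppose Assumptions \ref{a:kernel} and \ref{a:smooth} hold, and $q_n\le\alpha n$ at every step, where $\alpha<1$. Then, for $N\ge N_0$,
\[
y_N^*-f^*\le CN^{-\nu/d-\lambda}.
\]
Further, let $\hat n$ minimize $H_n$ over $(1-\alpha)N/4\le n<N$, and let $\hat x_N$ minimize $\hat f_{\hat n}$. Then
\[
f(\hat x_N)-f^*\le CN^{-\nu/d}E_{l_{\hat n}}(f).
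\]
The constants $C,N_0$ depend only on $d,a,\kappa,\lambda,\alpha,n_{\rm ini}$ and the constants in the two assumptions.
\end{theorem}

\noindent The proof is in Appendix A.4. The key idea is that a step with a large acquisition value uses up about one dimension of a polynomial space of dimension $\alpha N$. There are more steps than dimensions, so some acquisition value must be small. Since $E_l(f)\le C(1+l)^{\nu-u}\|f\|_u$ (Lemma \ref{l:approx}), we get three minimax statements.

\begin{corollary}\label{c:minimax}
Suppose Assumption \ref{a:kernel} holds and $q_n\le\alpha n$ with $\alpha<1$.
\begin{enumerate}
\item[(i)] For the DSD prior and any order selection rule, $y_N^*-f^*=O(N^{-\nu/d})$ uniformly on balls of $\cH^\nu$.
\item[(ii)] If $q_n\asymp n$, then $y_N^*-f^*=O(N^{-u/d})$ uniformly on balls of $\cH^u$, where $u=\nu+\lambda d$. In particular, the fixed variance prior is minimax optimal on $\cH^{\nu+d/2}$.
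\item[(iii)] For the DSD prior with $q_n\asymp n$, we have $f(\hat x_N)-f^*=O(N^{-u/d})$ uniformly on balls of $\cH^u$, for every $u\ge\nu$.
\end{enumerate}
\end{corollary}

\noindent Part (i) allows BIC to be run again at every step, subject only to the cap $\alpha n$. It includes a fixed trend, and so removes the stability condition from Theorem 2 of Chen et al.\ in our setting. Part (ii) contrasts with their Proposition 3, in which the same variance prior with a constant trend misses the minimum of an infinitely differentiable function. In part (iii), neither the algorithm nor the recommended point uses $u$.

\section{The Arcsine Law of Exploration}

We now ask where the queries go. For this we need a regular schedule of orders.

\begin{assumption}\label{a:order}
The orders $l_n$ are nondecreasing, and $q_n\sim\alpha n^\rho$ for some $\alpha>0$ and $0<\rho\le1$.
\end{assumption}

\noindent The saturated case $\alpha=\rho=1$ is allowed.

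\begin{theorem}\label{t:lower}
Suppose Assumptions \ref{a:kernel} and \ref{a:order} hold, $f\in\cH^\nu$, and $n^{2\lambda}E_{l_n}(f)^2=o(l_n)$. Then, for every relatively open $G\subset\Omega$,
\[
\liminf_{N\to\infty}\frac{\#(X_N\cap G)}{q_N}\ge\mu(G).
\]
In particular, the queries are dense and $y_N^*\to f^*$.
\end{theorem}

\noindent The proof is in Appendix A.5. The hypothesis on $f$ is weaker than Assumption \ref{a:smooth}. For the DSD prior it always holds. For the fixed variance prior it holds for every $f\in C^\infty(\Omega)$, however small $\rho$ is. When $d=\rho=1$, it holds for the fixed variance prior on the entire RKHS.

The next theorem shows that the constant in this bound is sharp. Away from the minimizers, any first-order surplus consists of queries whose acquisition value is smaller than every power of $n$. There is no surplus if the minimum is flat enough to keep exploitation worthwhile.

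\begin{condition}\label{c:flat}
Some global minimizer $x^*$ satisfies $f(x)-f^*=O(|x-x^*|^p)$ with $p>\nu$. If $\lambda=0$ and $\rho>d/(d+2\nu)$, then $p=\nu$ is also allowed.
\end{condition}

\begin{theorem}\label{t:upper}
Suppose Assumptions \ref{a:kernel}--\ref{a:order} hold. Let $G\subset\Omega$ be closed and contain no global minimizer. For every $0<\chi<\chi_0:=\min\{1,2\lambda+2\nu\rho/d\}$,
\begin{equation}\label{eq:upper}
\limsup_{N\to\infty}\frac{\#\{n<N:\ x_{n+1}\in G,\ H_n\ge\exp(-n^\chi)\}}{q_N}\le\mu(G).
\end{equation}
If moreover Condition \ref{c:flat} holds and $\mu(\partial G)=0$, then
\[
\lim_{N\to\infty}\frac{\#(X_N\cap G)}{q_N}=\mu(G).
\]
\end{theorem}

\begin{corollary}\label{c:split}
Suppose Assumptions \ref{a:kernel}--\ref{a:order} hold with $\rho=1$. Suppose also that one of the following holds: Condition \ref{c:flat}; $\alpha=1$; or $\nu<2$ and $f$ has an interior global minimizer. Then
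\[
\frac1N\sum_{i=1}^N\{f(x_i)-f^*\}\longrightarrow\alpha\int(f-f^*)\,d\mu .
\]
If the minimizer $x^*$ is unique, the empirical distribution of $X_N$ converges weakly to $\alpha\mu+(1-\alpha)\delta_{x^*}$.
\end{corollary}

\noindent Both proofs are in Appendix A.6. Together with Theorem \ref{t:rate}, this gives \eqref{eq:headline}.

These results put a number on the over-exploration caused by a high order. They also show that it favors the boundary. For $d=5$, the points with some coordinate exceeding $0.9$ in absolute value make up $41\%$ of the volume, but carry $82\%$ of $\mu$.

\section{Conclusion}

We have studied HEI when the order of its trend grows. The trend spends one evaluation per basis function, according to the arcsine law. This preserves the minimax rate as long as a fixed fraction of the budget is left over, and for smooth objectives it can replace the data-size-dependent variance prior. The results are asymptotic and assume exact maximization of the acquisition function. We make no claim about small budgets.

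Several questions remain. We do not know whether the fixed variance prior converges on the entire RKHS when $d\ge2$, or what the rate is when $q_n/n\to1$. Without Condition \ref{c:flat} we have not determined where the queries of negligible acquisition value go. The results of Liu (2027) for sharp optima suggest that they can be numerous. On other convex domains, we expect the pluripotential equilibrium measure to take the place of $\mu$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Benassi, R., J. Bect and E. Vazquez (2011). Robust Gaussian process-based global optimization using a fully Bayesian expected improvement criterion. \emph{Learning and Intelligent Optimization (LION 5)}.

Berman, R., S. Boucksom and D. Witt Nystr\"om (2011). Fekete points and convergence towards equilibrium measures on complex manifolds. \emph{Acta Math.} 207.

Bloom, T., L. Bos, J.-P. Calvi and N. Levenberg (2012). Polynomial interpolation and approximation in $\mathbb C^d$. \emph{Ann. Polon. Math.} 106.

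Brudnyi, Yu. and M. Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7.

Bull, A. D. (2011). Convergence rates of efficient global optimization algorithms. \emph{J. Mach. Learn. Res.} 12.

Chen, Z., S. Mak and C. F. J. Wu (2019). A hierarchical expected improvement method for Bayesian optimization. arXiv:1911.07285.

DeVore, R., G. Petrova and P. Wojtaszczyk (2013). Greedy algorithms for reduced bases in Banach spaces. \emph{Constr. Approx.} 37.

Jones, D. R., M. Schonlau and W. J. Welch (1998). Efficient global optimization of expensive black-box functions. \emph{J. Global Optim.} 13.

Kiefer, J. and W. J. Studden (1976). Optimal designs for large degree polynomial regression. \emph{Ann. Statist.} 4.

Landau, H. J. (1967). Necessary density conditions for sampling and interpolation of certain entire functions. \emph{Acta Math.} 117.

Liu, Y. (2027). Bounded cumulative regret of GP-UCB at critical Mat\'ern smoothness. arXiv:2612.50813.

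Olevskii, A. and A. Ulanovskii (2010). Approximation of discrete functions and size of spectrum. \emph{St. Petersburg Math. J.} 21.

Palar, P. S. and K. Shimoyama (2018). On efficient global optimization via universal Kriging surrogate models. arXiv:1803.08667.

Vazquez, E. and S. Petit (2026). Preprint, arXiv:2607.29245.\par}

\appendix
\section{Proofs}

Throughout, $C$ and $c$ are positive constants that may change from line to line. On $\RR^d$, $|\cdot|$ is the maximum norm and $|\cdot|_1$ is the $\ell^1$ norm.

We often use \emph{angular coordinates} $x=(\cos\phi^{(1)},\dots,\cos\phi^{(d)})$. A function on $\Omega$ then becomes an even periodic function of $\phi\in\RR^d$, denoted by the same letter. An element of $\cP_L$ becomes a trigonometric polynomial with frequencies $|\xi|_1\le L$. The measure $\mu$ becomes the uniform distribution on $[0,\pi]^d$.

\subsection{Preliminaries}

The first lemma collects standard approximation bounds.

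\begin{lemma}\label{l:approx}
Let $u\ge\nu$. There are linear maps $\Pi_L:\cH^u\to\cP_L$, $L\ge1$, with
\[
\|h-\Pi_Lh\|_\infty\le CL^{-u}\|h\|_u,\qquad \|h-\Pi_Lh\|_\nu\le CL^{\nu-u}\|h\|_u.
\]
Also $E_L(h)\to0$ for each $h\in\cH^\nu$. On any cube of side $\ell$ in angular coordinates, $h\in\cH^u$ is uniformly within $C\ell^u\|h\|_u$ of an algebraic polynomial in $\phi$ of degree at most $\lceil u\rceil$.
\end{lemma}

\begin{proof}
Extend $h$ to $\RR^d$ by a bounded linear extension, and write $h(x)=\int\hat h(\xi)e^{i\xi\cdot x}d\xi$. Put
\[
\Pi_Lh(x)=\int_{|\xi|_1\le L/6}\hat h(\xi)\sum_{j\le L}\frac{(i\xi\cdot x)^j}{j!}\,d\xi .
\]
Since $e/6<1/2$, the Taylor remainder and its derivatives of any fixed order are $O(2^{-L})$ on $\Omega$. The omitted frequencies contribute at most $CL^{-u}\|h\|_u$ to the supremum norm, by Cauchy--Schwarz. They contribute at most $CL^{\nu-u}\|h\|_u$ to the $\cH^\nu$ norm, and this contribution tends to zero for fixed $h$.

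The last claim is trivial for $\ell\ge1$. Otherwise let $k=\lceil u\rceil$ and $2^J\asymp1/\ell$. Apply Bernstein's inequality to the differences $\Pi_{2^{j+1}}h-\Pi_{2^j}h$. It shows that the angular derivatives of $\Pi_{2^J}h$ of order $k+1$ are at most $C\ell^{u-k-1}\|h\|_u$. Take the Taylor polynomial of degree $k$ of $\Pi_{2^J}h$.
\end{proof}

At a regular step, let $T_ng(x)=\sum_iw_i(x)g(x_i)$ be the kriging predictor of $g$. It reproduces $\cP_{l_n}$. In the RKHS of $K_{\theta_n}$, the functional $g\mapsto g(x)-T_ng(x)$ is represented by
\[
e_x=K_{\theta_n}(x,\cdot)-\sum_iw_i(x)K_{\theta_n}(x_i,\cdot),
\]
which has norm $s_n(x)$. Hence
\begin{equation}\label{eq:error}
|g(x)-T_ng(x)|\le Cs_n(x)E_{l_n}(g).
\end{equation}
We always have $\tilde\sigma_n^2\ge2b_n/(2a+n)\ge cn^{-2\lambda}$, so \eqref{eq:error} gives \eqref{eq:B}. Under Assumption \ref{a:smooth}, Lemma \ref{l:approx} shows that $B_n\le C$. The minimum-norm property of kernel interpolation gives $n\hat\sigma_n^2\le CE_{l_n}(f)^2$. Therefore
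\begin{equation}\label{eq:sigma}
\tilde\sigma_n\asymp n^{-\lambda}\quad\text{whenever } B_n\le C\text{ and }\omega_n\ge cn.
\end{equation}

The function $\tau_n$ is strictly increasing. Since $\omega_n\ge2$, it satisfies
\begin{equation}\label{eq:tau}
z_+\le\tau_n(z)\le z_++1\quad(z\in\RR),\qquad
ce^{-z^2}\le\tau_n(-z)\le e^{-c\min(z^2,\omega_n)}\quad(z\ge0).
\end{equation}
Indeed, direct integration gives $\tau_n(-z)\le\mathbb E[T;T>z]\le(1+z^2/\omega_n)^{-(\omega_n-1)/2}$. For the lower bound, write $T=Z/\sqrt W$ with $Z$ standard normal and $\mathbb EW=1$. Jensen's inequality gives $\tau_n(-z)\ge\mathbb E(Z-z)_+\ge\mathbb P(Z>z+1)$. The first pair of bounds follows from $\tau_n(z)=z+\tau_n(-z)$.

By \eqref{eq:B}, whenever $v_n(x)>0$,
\begin{equation}\label{eq:sandwich}
\tau_n\!\left(\frac{y_n^*-f(x)}{v_n(x)}-B_n\right)\le\frac{\HEI_n(x)}{v_n(x)}\le\tau_n\!\left(\frac{y_n^*-f(x)}{v_n(x)}+B_n\right).
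\end{equation}
Put $r_n=y_n^*-f^*$ and $u_n=(y_n^*-y_{n+1})_+=r_n-r_{n+1}$. At a global minimizer $x^*$, the value $\HEI_n(x^*)$ is at least $r_n-B_nv_n(x^*)$ and at least $v_n(x^*)\tau_n(-B_n)$. As in Bull (2011) and Chen et al.\ (2019), it follows that for bounded $B_n$
\begin{equation}\label{eq:regret}
c\{r_n+v_n(x^*)\}\le H_n\le u_n+Cv_n(x_{n+1}).
\end{equation}

\begin{lemma}\label{l:witness}
For each step $n$ there is a function $g_n=p_n+h_n$ with
\[
g_n=0\text{ on }X_n,\qquad g_n(x_{n+1})=1,\qquad p_n\in\cP_{l_n},\qquad\|h_n\|_\nu\le C/s_n(x_{n+1}).
\]
At a regular step $|g_n|\le s_n/s_n(x_{n+1})$. At a singular step $|g_n|\le1$ and $h_n=0$.
\end{lemma}

\begin{proof}
At a singular step, normalize the polynomial in item 3 of Algorithm 1. At a regular step, put $x=x_{n+1}$. By the first equation in \eqref{eq:normal}, $e_x$ agrees on $X_n$ with some $p\in\cP_{l_n}$. Thus $T_ne_x=p$, and $e_x(z)-p(z)=\langle e_x,e_z\rangle$ in the RKHS. Take $g_n=(e_x-p)/s_n^2(x)$ and apply Cauchy--Schwarz.
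\end{proof}

\subsection{Proof of Proposition \ref{p:stable}}

Write $B=B_n$, $v=v_n(x_{n+1})$, $v'=v_n(z)$, $\delta=(y_{n+1}-y_n^*)_+$ and $\Delta=(f(z)-y_n^*)_+$. We may assume $v'>v$. We use $\HEI_n(z)\le\HEI_n(x_{n+1})$ together with \eqref{eq:sandwich}.

Suppose first that $\delta\le4Bv$. Either $v'\le\Delta$, or $v'\tau_n(-1-B)\le u_n+(B+1)v$. By \eqref{eq:tau}, in both cases $v'\le\Delta+e^{CB^2}(u_n+v)$. Divide by $v$ and use $v\ge(v+\delta)/(1+4B)$.

Suppose now that $\delta>4Bv$. We have $v'\tau_n(-\Delta/v'-B)\le v\tau_n(-\delta/v+B)$. Since $v'>v$ and $\tau_n$ is increasing, $\Delta/v'>\delta/v-2B>\delta/(2v)$. Hence $v'/v<2\Delta/\delta\le4\Delta/(v+\delta)$. \qed

\subsection{Two counting lemmas}

A \emph{chain} is a sequence of functions and points $(g_i,\phi_i)_{i\le m}$ with $g_i(\phi_i)=1$ and $g_i(\phi_j)=0$ for $j<i$. By Lemma \ref{l:witness}, any set of steps, taken in time order, gives a chain.

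Let $\|\cdot\|_*$ denote the sum of the singular values. We use two standard facts about an $m\times m$ matrix $E$. If $E_{ij}=\langle a_i,b_j\rangle$ in some Hilbert space, then $\|E\|_*\le m\max\|a_i\|\max\|b_j\|$. In general, $\|E\|_*\le m^{3/2}\max|E_{ij}|$.

\begin{lemma}\label{l:matrix}
Let $U$ be an $m\times m$ triangular matrix with unit diagonal. Suppose $\|U\|_*\le Am$, and $\|U-U_0\|_*\le\eta m$ for some $U_0$ of rank at most $r$, where $A\ge1$ and $0<\eta<1/2$. Then
\[
m\le r\left(1+\frac{\log 2A}{\log(1/(2\eta))}\right).
\]
\end{lemma}

\begin{proof}
Assume $m>r$. By Weyl's inequality, the $m-r$ smallest singular values of $U$ have sum at most $\eta m$. The arithmetic--geometric mean inequality gives
\[
1=\det U\le\Big(\frac{Am}{r}\Big)^r\Big(\frac{\eta m}{m-r}\Big)^{m-r}\le(2A)^r(2\eta)^{m-r},
\]
with the first factor omitted if $r=0$. Take logarithms.
\end{proof}

\begin{lemma}\label{l:count}
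Fix $D\ge0$. Let $(g_i,\phi_i)_{i\le m}$ be a chain with $g_i=p_i+h_i$, where
\[
p_i\in\cP_L,\qquad\|h_i\|_\nu\le\eta L^\nu,\qquad|g_i(\phi)|\le A(1+L|\phi-\phi_i|)^D\quad(\phi\in\RR^d),
\]
and $A\ge2$.
\begin{enumerate}
\item[(a)] Fix $A$, $\epsilon\in(0,1)$ and a cube $Q\subset[0,\pi]^d$. If $\eta$ is small enough, $L$ is large enough and all $\phi_i$ lie in $Q$, then $m\le(1+\epsilon)q(L)\mu(Q)$.
\item[(b)] There are $\eta_0>0$ and $C$, independent of $A$ and $L$, with the following property. If $\eta\le\eta_0$ and all $\phi_i$ lie in a cube of side $\pi/L$, then $m\le C(\log A)^{d+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1]$. Let $w(\phi)=\int e^{i\xi\cdot\phi}W(\xi)d\xi$, where $W$ is a smooth even probability density supported in $\{|\xi|_1\le\delta\}$. Then $w(0)=1$, and $w$ decays faster than any power. The matrix
\[
U_{ij}=g_i(\phi_j)\,w(L(\phi_j-\phi_i))
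\]
is triangular with unit diagonal. Split it as $U_{ij}=F_i(\phi_j)+E_{ij}$, where
\[
F_i(\phi)=(p_i+\Pi_Lh_i)(\phi)\,w(L(\phi-\phi_i)),\qquad E_{ij}=(h_i-\Pi_Lh_i)(\phi_j)\,w(L(\phi_j-\phi_i)).
\]
By Lemma \ref{l:approx}, the first factor of $E_{ij}$ is the inner product of $h_i$ with a vector that depends only on $j$ and has norm at most $CL^{-\nu}$. The second factor is an inner product of unit vectors in $L^2(W)$. Taking tensor products gives $\|E\|_*\le C\eta m$.

For small $\eta$ we have $|h_i-\Pi_Lh_i|\le1$. Hence, for every $k$,
\begin{equation}\label{eq:decay}
|F_i(\phi)|\le C_{k,\delta}\,A(1+L|\phi-\phi_i|)^{-k}.
\end{equation}
The Fourier transform of $F_i$ is supported in $\Xi=\{|\xi|_1\le(1+\delta)L\}$. By Fourier inversion and \eqref{eq:decay}, $F_i(\phi_j)$ is an inner product in $L^2(\Xi)$ of vectors with norms at most $C_\delta AL^{-d/2}$ and $CL^{d/2}$. Thus $\|U\|_*\le C_\delta Am$. It remains to approximate $(F_i(\phi_j))$ by a matrix of low rank.

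(a) By truncating the chain, we may assume $m\le2q(L)+1$. Let $\ell$ be the side of $Q$, and let $\tilde F_i$ be the periodization of $F_i$ over the lattice $(1+\delta)\ell\,\mathbb Z^d$. By \eqref{eq:decay}, $\tilde F_i-F_i=O(L^{-k})$ on $Q$ for every $k$. So $U_0=(\tilde F_i(\phi_j))$ satisfies $\|U-U_0\|_*\le(C\eta+o(1))m$.

By Poisson summation, every $\tilde F_i$ is a trigonometric polynomial with frequencies in $\Xi\cap\frac{2\pi}{(1+\delta)\ell}\mathbb Z^d$. The number of these frequencies bounds the rank of $U_0$, and is asymptotic to
\[
\frac{\{2(1+\delta)L\}^d}{d!}\Big(\frac{(1+\delta)\ell}{2\pi}\Big)^d\sim(1+\delta)^{2d}q(L)\mu(Q).
\]
Apply Lemma \ref{l:matrix}, choosing first $\delta$ and then $\eta$ small.

(b) Take $\delta=1$. Bernstein's inequality gives $|\partial^{\mathbf j}F_i|\le CA(2L)^{|\mathbf j|_1}$ for each multi-index $\mathbf j$. Expand every $F_i$ in its Taylor series at the same corner of the cube. The term $\mathbf j$ contributes a matrix of rank at most one, with entries at most $CA(2\pi)^{|\mathbf j|_1}/\mathbf j!$. The terms with $|\mathbf j|_1>J$ therefore have total $\|\cdot\|_*$ norm at most $CAe^{-J}m$. This is at most $m/8$ for some $J\le C\log A$. The other terms have total rank at most $(J+1)^d$. Choose $\eta_0$ so that $\|E\|_*\le m/8$, and apply Lemma \ref{l:matrix} with error $m/4$.
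\end{proof}

\subsection{Proof of Theorem \ref{t:rate}}

Proposition \ref{p:stable} bounds $g_n$ by a ratio of optimality gaps. The next lemma shows that this ratio is moderate on most of the domain. Divide $[0,\pi]^d$ into $L^d$ \emph{cells} of side $\pi/L$.

\begin{lemma}\label{l:cover}
Let $\|f\|_u\le R$, $k=\lceil u\rceil$, $\zeta\ge cL^{-u}$ and $F=f-f^*+\zeta$. Define
\[
\Lambda(\phi)=\sup_{\psi\in\RR^d}\frac{F(\psi)}{F(\phi)(1+L|\psi-\phi|)^{2k}}.
\]
For $A\ge1$, at most $CL^dA^{-1/(k(2u+1))}$ cells meet $\{\Lambda\ge A\}$.
\end{lemma}

\begin{proof}
Let $M=\lfloor A^{1/(2u+1)}\rfloor$. We may assume that $M$ is large. Since $\Lambda\le\|F\|_\infty/\zeta\le CL^u$, we may also assume $M\le CL$. Extending the grid if necessary, cover $[0,\pi]^d$ by at most $C(L/M)^d$ cubes of $M^d$ cells each. Fix one such cube $Q$, and let $S=\max_QF\ge\zeta$.

Take $\phi\in Q$ and $\psi\in\RR^d$, and put $z=1+L|\psi-\phi|$. Some cube $Q'$ of side $z\pi M/L$ contains $Q$ and $\psi$. By Lemma \ref{l:approx}, there is a polynomial $P'$ of degree at most $k$ with $|F-P'|\le C(zM)^u\zeta$ on $Q'$. Any polynomial of this degree satisfies $\max_{Q'}|P'|\le Cz^k\max_Q|P'|$. Hence $F(\psi)\le Cz^{k+u}M^uS$, and so
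\[
\Lambda(\phi)\le CM^uS/F(\phi).
\]
Now suppose $\Lambda(\phi)\ge A$ for some $\phi\in Q$. Then $\zeta\le F(\phi)\le CM^{-u-1}S$. The polynomial $P$ that Lemma \ref{l:approx} gives for $Q$ itself thus satisfies $|F-P|\le CM^u\zeta\le CS/M$ on $Q$. It follows that $S/2\le\max_Q|P|\le2S$ and $|P(\phi)|\le CS/M$. By Markov's inequality, $|P|\le CS/M$ on each cell of $Q$ containing such a $\phi$.

The Remez inequality of Brudnyi and Ganzburg (1973) states that $\max_Q|P|\le(4d\,|Q|/|Y|)^k\sup_Y|P|$ for every $Y\subset Q$ of positive volume $|Y|$. So these cells fill a fraction at most $CM^{-1/k}$ of $Q$. Sum over $Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rate}]
Put $\epsilon=(1-\alpha)/4$, $u=\nu+t$ and $\zeta=N^{-\nu/d-\lambda}$. Consider the steps $\epsilon N\le n<N$. Let $L$ be the largest integer with $q(L)\le\alpha N$. Then $l_n\le L$ and $L^d\asymp N$. Assumption \ref{a:smooth} gives $\zeta\ge cL^{-u}$, so we can take $F$ and $\Lambda$ from Lemma \ref{l:cover}. By \eqref{eq:sigma}, $\tilde\sigma_n\asymp N^{-\lambda}$.

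We claim that $H_{\hat n}\le K\zeta$ for a large constant $K\ge1$. Suppose instead that $H_n>K\zeta$ at all these steps. In what follows, $C$ and $c$ do not depend on $K$.

First discard the regular steps with $u_n\ge H_n/2$. At such a step $r_n\ge\zeta/2$, and $r_{n+1}\le(1-c)r_n$ by \eqref{eq:regret}. So at most $C\log N$ steps are discarded.

At every remaining regular step, \eqref{eq:regret} gives
\[
v_n(x_{n+1})\ge cH_n\ge c(r_n+u_n+K\zeta).
\]
Hence $s_n(x_{n+1})\ge cKL^{-\nu}$. Also, the denominator in Proposition \ref{p:stable} is at least $cF(x_{n+1})$ and at least $cu_n$. So $|g_n|\le C\{1+F/F(x_{n+1})\}$. Writing $\phi_n$ for $x_{n+1}$ in angular coordinates, we obtain
\[
\|h_n\|_\nu\le CK^{-1}L^\nu,\qquad |g_n(\phi)|\le C\Lambda(\phi_n)(1+L|\phi-\phi_n|)^{2\lceil u\rceil}.
\]
Both bounds also hold at singular steps.

Take $K$ large enough for Lemma \ref{l:count}(b). By that result and Lemma \ref{l:cover}, for $j\ge1$ the number of remaining steps with $2^j\le\Lambda(\phi_n)<2^{j+1}$ is at most $CN2^{-cj}j^{d+1}$. Choose $j_0$, independent of $K$, so that the sum over $j\ge j_0$ is at most $\epsilon N$.

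For the remaining steps with $\Lambda(\phi_n)<2^{j_0}$, use Lemma \ref{l:count}(a) with $Q=[0,\pi]^d$ and $A=C2^{j_0}$. If $K$ and $N$ are large, there are at most $(1+\epsilon)\alpha N$ of them. Altogether,
\[
(1-\epsilon)N-1\le C\log N+\epsilon N+(1+\epsilon)\alpha N\le C\log N+(1-2\epsilon)N.
\]
This is false for large $N$, which proves the claim.

In particular, step $\hat n$ is regular. By \eqref{eq:regret}, $r_N\le r_{\hat n}\le C\zeta$ and $v_{\hat n}(x^*)\le C\zeta$. Since $\hat f_{\hat n}(\hat x_N)\le y_{\hat n}^*$, we also have $\tau_{\hat n}(0)v_{\hat n}(\hat x_N)\le H_{\hat n}$. So $s_{\hat n}\le CN^{-\nu/d}$ at both $x^*$ and $\hat x_N$. The second assertion now follows from $\hat f_{\hat n}(\hat x_N)\le\hat f_{\hat n}(x^*)$ and \eqref{eq:error}.
\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}

The first step is to find many functions that are supported in a given cube and are nearly polynomials.

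\begin{lemma}\label{l:landau}
Let $Q\subset(0,\pi)^d$ be a closed cube and $\epsilon>0$. There is $c>0$ such that, for all large $l$, some linear space $V\subset\cH^\nu$ of functions supported in $Q$ satisfies
\[
\dim V\ge(1-\epsilon)q(l)\mu(Q),\qquad E_l(g)\le e^{-cl}\|g\|_\infty\quad(g\in V).
\]
\end{lemma}

\begin{proof}
Let $Q$ have side $\ell$. For small $\delta>0$, let $Q_0\subset Q_1$ be the concentric cubes of sides $\ell-4\delta$ and $\ell-2\delta$. Put $k=\lfloor\delta^2l/(ed)\rfloor$. Let $w$ be the indicator of $Q_1$, convolved $k$ times with the uniform density on $[-\delta/k,\delta/k]^d$. Then $w=1$ on $Q_0$, $w$ is supported in $Q$, and $|\hat w(\xi)|\le C\{k/(\delta|\xi|)\}^k$.

Let $V$ consist of the functions $g=wS$ on $[0,\pi]^d$, where $S$ is a real trigonometric polynomial of period $\ell-4\delta$ with frequencies $|\xi|_1\le(1-\delta)l$. Counting lattice points as in Lemma \ref{l:count}(a) gives the dimension bound if $\delta$ is small.

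Let $\|g\|_\infty=1$. Since $g=S$ on $Q_0$, each of the $O(l^d)$ coefficients of $S$ has modulus at most $1$. An integer vector $\mathbf j$ with $|\mathbf j|_1>l$ satisfies $|\mathbf j-\xi|\ge\delta|\mathbf j|_1/d$ for every frequency $\xi$ of $S$. So the cosine coefficient of $g$ with index $\mathbf j$ is at most $Cl^de^{-k}(l/|\mathbf j|_1)^k$ in modulus.

The corresponding product of cosines is a product of Chebyshev polynomials in $x$, of total degree $|\mathbf j|_1$. By Markov's inequality, its $\cH^\nu$ norm is at most $C|\mathbf j|_1^C$. Summing over $|\mathbf j|_1>l$ gives $g\in\cH^\nu$ and $E_l(g)\le l^Ce^{-k}$ for large $l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
An open set can be approximated from inside, in measure, by finitely many disjoint closed cubes $Q\subset(0,\pi)^d$. So it suffices to treat one such cube. Suppose that, for some $\epsilon>0$ and infinitely many $N$,
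\begin{equation}\label{eq:deficit}
\#(X_N\cap Q)\le(1-2\epsilon)q_N\mu(Q).
\end{equation}
Fix an integer $K>6/(\epsilon\mu(Q))$, and take such an $N$ large.

\emph{Step 1: steps with large variance.} Put $S_n=\|s_n\|_\infty$. Proposition \ref{p:stable} and $\tilde\sigma_n\ge cn^{-\lambda}$ give $S_n\le e^{CB_n^2}\{s_n(x_{n+1})+Cn^\lambda\}$. Let
\[
\Gamma=N^{1+\lambda}\exp\big(C_1\max_{n\le N}B_n^2\big)
\]
with $C_1$ large. The hypothesis on $f$ and Assumption \ref{a:order} give $\log\Gamma=o(l_N)$. By Lemma \ref{l:witness}, for $n<N$,
\begin{equation}\label{eq:wild}
S_n\ge\Gamma\quad\Longrightarrow\quad\|g_n\|_\infty\le\Gamma\ \text{ and }\ \|h_n\|_\nu\le\Gamma/S_n .
\end{equation}
Consider any chain of length $m\le2N$ with $\|g_i\|_\infty\le\Gamma$. Its matrix $U=(g_i(\phi_j))$ has $\|U\|_*\le\Gamma^2m$. By Lemma \ref{l:matrix}, for large $N$,
\begin{equation}\label{eq:rank}
\operatorname{rank}U_0\le r\ \text{ and }\ \|U-U_0\|_*\le C\Gamma^{1-K}m\quad\Longrightarrow\quad m\le(1+4/K)r.
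\end{equation}

\emph{Step 2: choice of a threshold.} Apply \eqref{eq:rank} to the steps $n<N$ with $S_n>\Gamma^K$, taking $U_0=(p_i(\phi_j))$ and $r=q_N$. There are at most $2q_N$ such steps. So for some $J\in\{1,\dots,K\}$, at most $2q_N/K$ steps satisfy $\Gamma^{JK}<S_n\le\Gamma^{(J+1)K}$.

Let $n_0$ be the last step before $N$ with $S_{n_0}\le\Gamma^{JK}$. It exists for large $N$, because the first step is regular. At least $N-n_0-1-2q_N/K$ steps between $n_0$ and $N$ have $S_n>\Gamma^{(J+1)K}$. By \eqref{eq:wild}, they form a chain with
\begin{equation}\label{eq:small}
p_i\in\cP_{l_N},\qquad\|g_i\|_\infty\le\Gamma,\qquad\|h_i\|_\nu\le\Gamma^{1-(J+1)K}.
\end{equation}

\emph{Step 3: extending the chain.} Take $V$ from Lemma \ref{l:landau} with $l=l_N$. By \eqref{eq:deficit}, the elements of $V$ that vanish on $X_N$ form a space of dimension at least $\epsilon\mu(Q)q_N$. From this space, repeatedly choose a nonzero function vanishing at all points chosen so far. Choose its point to maximize its modulus, and normalize its value there to $1$. This appends $\lceil\epsilon\mu(Q)q_N\rceil$ terms to the chain. They satisfy \eqref{eq:small}, because $\log\Gamma=o(l_N)$.

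\emph{Step 4: the rank bound.} Every function in the extended chain vanishes on $X_{n_0}$. Hence
\[
g_i=(I-T_{n_0})p_i+(I-T_{n_0})h_i .
\]
Since $I-T_{n_0}$ annihilates $\cP_{l_{n_0}}$, the first terms span a space of dimension at most $q_N-q_{n_0}$. By \eqref{eq:error}, each functional $h\mapsto(h-T_{n_0}h)(\phi_j)$ has norm at most $C\Gamma^{JK}$. So the second terms give a matrix of $\|\cdot\|_*$ norm at most $C\Gamma^{1-K}m$. Now \eqref{eq:rank} yields
\[
N-n_0-1-2q_N/K+\epsilon\mu(Q)q_N\le q_N-q_{n_0}+4q_N/K .
\]
By Assumption \ref{a:order}, uniformly in $n\le N$,
\[
q_N-q_n=\alpha(N^\rho-n^\rho)+o(q_N)\le\alpha N^{\rho-1}(N-n)+o(q_N)\le N-n+o(q_N).
\]
Here we used that $\alpha\le1$ when $\rho=1$. It follows that $\epsilon\mu(Q)\le6/K+o(1)$, contrary to the choice of $K$.
\end{proof}

\subsection{Proofs of Theorem \ref{t:upper} and Corollary \ref{c:split}}

\begin{proof}[Proof of Theorem \ref{t:upper}]
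Assumption \ref{a:smooth} makes $B_n$ bounded, so Theorem \ref{t:lower} applies. If $q_n/n\to1$, applying it to $\Omega\setminus G$ already gives \eqref{eq:upper}. So, in proving \eqref{eq:upper}, we may assume that $\omega_n\ge cn$ and that \eqref{eq:sigma} holds.

Choose $\delta>0$ with $f\ge f^*+2\delta$ on $G$. For large $n$ we have $y_n^*\le f^*+\delta$. At such a step with $x_{n+1}\in G$, Proposition \ref{p:stable} and Lemma \ref{l:witness} give $\|g_n\|_\infty\le A$ for a constant $A\ge2$.

Fix $K>0$. If in addition $s_n(x_{n+1})\le Kl_n^{-\nu}$, then $v=v_n(x_{n+1})\le CKn^{-\lambda-\nu\rho/d}$. For large $n$, \eqref{eq:sandwich} and \eqref{eq:tau} then give
\[
H_n\le v\,\tau_n(B_n-\delta/v)\le\exp(-c_Kn^{\chi_0})<\exp(-n^\chi).
\]
So, apart from finitely many $n$, the steps counted in \eqref{eq:upper} satisfy $\|h_n\|_\nu\le CK^{-1}l_N^\nu$. Cover $G$ by finitely many angular cubes of total measure at most $\mu(G)+\epsilon$. Apply Lemma \ref{l:count}(a) to each, with $L=l_N$, $D=0$ and $K$ large. The upper limit in \eqref{eq:upper} is then at most $(1+\epsilon)(\mu(G)+\epsilon)$. Let $\epsilon\to0$.

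For the second assertion, it suffices by Theorem \ref{t:lower} to find $\chi<\chi_0$ with $H_n\ge\exp(-n^\chi)$ at all late regular steps. If $x\in\Omega$ has distance at least $\varrho\le1$ from $X_n$, then $s_n(x)\ge c\varrho^\nu$. To see this, apply \eqref{eq:error} to a smooth bump of height $1$ and radius $\varrho$ centered at $x$, whose norm is at most $C\varrho^{-\nu}$.

Suppose $p>\nu$. Take a cube in $\Omega$ of side $\ell=n^{-C_2}$ containing $x^*$. It contains a point $x$ at distance at least $c\ell n^{-1/d}$ from $X_n$. Then
\[
v_n(x)\ge c\ell^\nu n^{-\lambda-\nu/d},\qquad f(x)-y_n^*\le C\ell^p .
\]
If $C_2$ is large, then $f(x)-y_n^*\le v_n(x)$ for large $n$. So $H_n\ge v_n(x)\tau_n(-1-B_n)\ge n^{-C}$.

Suppose $p=\nu$, $\lambda=0$ and $\rho>d/(d+2\nu)$. Let $J=\lceil n^{2\nu/(d+2\nu)}\rceil$. Choose disjoint cubes $Q_1,\dots,Q_J\subset\Omega$, where $Q_j$ has side $c2^{-j}$ and lies within distance $2^{-j}$ of $x^*$. Some $Q_j$ holds at most $n/J$ points of $X_n$. It therefore contains a point $x$ with
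\[
v_n(x)\ge c2^{-j\nu}(J/n)^{\nu/d},\qquad f(x)-y_n^*\le C2^{-j\nu}.
\]
By \eqref{eq:sandwich} and \eqref{eq:tau}, $H_n\ge c\,v_n(x)\exp\{-C(n/J)^{2\nu/d}\}\ge e^{-CJ}$. This suffices, because $2\nu/(d+2\nu)<\chi_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:split}]
If $\alpha=1$, Theorem \ref{t:lower} shows that the empirical distribution converges weakly to $\mu$.

Next, the third alternative implies Condition \ref{c:flat}. For $0<u<2$ and $f\in\cH^u$, Fourier inversion and Cauchy--Schwarz give
\[
|f(x+h)+f(x-h)-2f(x)|\le C\|f\|_u\Big(\int\min(1,|h|^4|\xi|^4)\,|\xi|^{-2u-d}d\xi\Big)^{1/2}\le C\|f\|_u|h|^u .
\]
At an interior minimizer both differences $f(x^*\pm h)-f^*$ are nonnegative, so each is $O(|h|^u)$. If $\lambda=0$, take $u=\nu$. If $\lambda>0$, Assumption \ref{a:smooth} forces $t>0$, and we can take $u>\nu$.

Under Condition \ref{c:flat}, Theorem \ref{t:upper} shows that every weak limit point of the empirical distributions agrees with $\alpha\mu$ outside the set of global minimizers. Both conclusions follow.
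\end{proof}

\end{document}
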